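# The Hitting-Time Cost of Age-Optimal Best Arm Identification without a Mixing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Tan and Zhang recently studied how to identify, among $K$ edge nodes, the one with the smallest average age of information (AoI), when congestion follows restless Markov chains from a one-parameter exponential family. Their algorithm is given the pseudo spectral gap $\beta$, and their sample complexity bound grows with the maximal hitting time $\Psi$. We show that, when no bound on $\beta$ is given, no sampling rule can remove this growth. We measure complexity in expected samples per $\log(1/\delta)$ as the error probability $\delta$ tends to zero.

We construct three-state families, known to the scheduler, and instances with constant spectral gap and constant AoI gap on which every policy that is correct on the whole family has complexity $\Omega(K\Psi/\log(K\Psi))$. On the same instances, certifying that the same node has the smallest mean delay has complexity $O(K)$. For bounded delays that reveal the state, we give an algorithm that needs no knowledge of the dynamics and pays $O(1/(\beta\Lambda^2)+\Psi/\log(e+\beta\Psi))$ per node, where $\Lambda$ is the optimality gap. For two nodes, this order is optimal in the worst case, and so is the leading constant of the hitting-time term. For two nodes with two states and delays 1 and 2, that term becomes $\Theta(\sqrt{\Psi/\beta})$.

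## I. Introduction

### A. Background and Motivations

A device that offloads status updates to a shared edge network must choose a node without knowing its congestion. Zhou, Tan and Zhang [1] cast this choice as fixed-confidence best arm identification (BAI) in a restless bandit, with the average AoI [2] as the cost. Each node is a Markov chain obtained by tilting a common base matrix with an unknown load parameter. Their regenerative LUCB algorithm comes with the sample complexity bound

$$
O\Big(\sum_{a\ \text{suboptimal}}\frac{1/\mu_a^{\min}+\Psi_a}{\Lambda_a^2}\,\log\frac1{\delta\bar\mu}\Big).\tag{1}
$$

Here $\Lambda_a$ is the optimality gap, $\mu_a^{\min}$ the least stationary probability, and $\Psi_a$ the maximal hitting time of node $a$. The algorithm receives a lower bound $\bar\mu$ on the stationary probabilities. It also receives the least pseudo spectral gap, which sets its confidence radius and is absorbed in the $O(\cdot)$.

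The explicit lower bound in [1] involves only the optimality gap and a second eigenvalue, and the hitting time is interpreted there as a cost of regeneration. This is plausible. A node has only one unknown parameter, so one might learn it from the frequent states and calculate how the rare states behave.

**Key Question.** *If the family is known but no mixing bound is supplied, how far can the dependence on the hitting time be reduced?*

We show that it can be separated from the optimality gap and divided by a logarithm, and in the worst case no further. The obstruction uses a feature of AoI: negatively correlated delays lower the age. A heavier load can therefore make a node fresher by prolonging a rare oscillating regime.

### B. Contributions

All results concern the limit $\delta\to0$ and delays that reveal the congestion state.

- *Lower Bound:* We construct three-state families in which every policy that is correct for all load parameters needs $\Omega(K\Psi/\log(K\Psi))$ samples per $\log(1/\delta)$, although the nodes mix quickly and the best node is well separated (Theorem 2).
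- *Age versus Mean Delay:* On those instances, the same node minimizes the mean delay, and certifying this has complexity $O(K)$. The age objective is thus harder than the classical one by an unbounded factor.
- *Upper Bound:* We give an algorithm that needs neither a mixing bound nor the base matrix, and in which the hitting time enters additively (Theorem 1). For two nodes, it has the optimal worst-case order and the optimal constant on the hitting-time term.
- *Case Study:* For two nodes with two states and delays 1 and 2, the worst-case complexity is $\Theta(1/(\beta\Lambda^2)+\sqrt{\Psi/\beta})$ (Theorem 3).

## II. Related Work

### A. Age of Information

AoI was introduced in [2], and [3] optimizes it under known Markovian delays. The identification problem for unknown restless nodes is due to [1]. *That work leaves open whether the hitting time in (1) is needed.*

### B. Restless Multi-Armed Bandit

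Moulos [4] studied BAI for rested chains in this exponential family. Karthik, Reddy and Tan [5] treated restless arms whose matrices are known up to a permutation. Karthik, Tan, Mukherjee and Tajer [6] obtained matching asymptotic bounds for the exponential family under a cap on the time between selections of an arm. Our algorithm uses the regenerative cycles of [7], [1] and the selection rules of [8], [9]. *The results in [4]–[6] concern stationary means and express the complexity as an optimization problem, without determining its growth in the hitting time.*

### C. Inference for Markov Chains

Hsu et al. [10] and Wolfer and Kontorovich [11] built fully empirical confidence intervals for mixing parameters. Theorem 3.1 of [10] gives a $1/\mu^{\min}$ lower bound for estimating the spectral gap by altering the row of a rare state. We borrow the idea of hiding a change in rare states, but a tilt does not let us alter rows freely. That a tilt can move a stationary law abruptly is known in statistical physics [12]. Bensimon, Kontorovich and Wolfer [13] showed that estimation under a Rényi divergence rate needs no control of mixing or hitting times.

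Sethi et al. [14] characterized sequential testing through an infimum of divergence rates. Their Pinsker-type inequality [14, Prop. 4.3] is the closest predecessor of our Proposition 1. *Its constant depends on the Poisson solution of the competing chain, which is uncontrolled in our problem, whereas ours depends only on the observed chain.*

## III. System Model

### A. Restless Edge Node Model

We use the model of [1]. The state space $\mathcal S$ has $S\ge2$ elements, one of which is labeled $0$. State $s$ causes delay $f(s)\in(0,\bar f]$, and $f$ is injective. Given an ergodic (irreducible and aperiodic) base matrix $P$, let $\rho(\theta)$ and $v_\theta$ be the Perron root and right Perron vector of the matrix $P(s,t)e^{\theta f(t)}$. Define

$$
P_\theta(s,t)=\frac{P(s,t)e^{\theta f(t)}v_\theta(t)}{\rho(\theta)v_\theta(s)},\qquad\theta\in\mathbb R.\tag{2}
$$

An instance is a vector $\boldsymbol\theta\in\mathbb R^K$. The nodes, or arms, are independent stationary chains with matrices $P_{\theta_a}$. At every update all arms take one step, and the scheduler observes the delay of one arm of its choice. Our lower bounds use strictly positive $P$, so they satisfy [1, Assumption 1].

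For an ergodic matrix $M$, let $\mu$ be its stationary law and $\nu(s,t)=\mu(s)M(s,t)$ its pair law. Let $\Psi$ be the largest expected hitting time between distinct states, and put

$$
\beta=\max_{j\ge1}\frac{1-\|M^j\|^2}{j},\qquad L=\log(e+\beta\Psi).
$$

The norm is the operator norm on mean-zero functions in $L^2(\mu)$, so $\beta$ is the pseudo spectral gap used in [1]. For reversible $M$ we have $\beta=1-\lambda^2$, where $\lambda$ is the second largest eigenvalue modulus. These quantities are continuous in $M$; for $\beta$, note that the $j$th term lies in $[0,1/j]$. A subscript $a$ refers to $P_{\theta_a}$.

For a second matrix $M'$, write $k_i(s)=\mathrm{KL}(M^i(s,\cdot)\,\|\,M'^i(s,\cdot))$. The divergence rate is $\mathsf D(M\|M')=\sum_s\mu(s)k_1(s)$. The chain rule and data processing give

$$
k_i\le\sum_{l=0}^{i-1}M^lk_1.\tag{3}
$$

We write $\mathrm{kl}$ for the Bernoulli divergence. We also write $H^2(x,y)=\sum_s(\sqrt{x(s)}-\sqrt{y(s)})^2$ and use $H^2\le\mathrm{KL}$ for probability vectors.

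### B. Time-Average Age

Let $(Y,Y')$ be consecutive delays of a stationary node, and let $Q(y,y')=y^2/2+yy'$. The mean delay and the average AoI under zero waiting are [1]

$$
m=\mathbb E[Y],\qquad \gamma=\mathbb E[Q(Y,Y')]/m\le\tfrac32\bar f.
$$

In the analysis, arm 1 is the unique minimizer of $\gamma_a$. The gaps of [1] are $\Lambda_a=m_a(\gamma_a-\gamma_1)$ for $a\ge2$. We also set $\Lambda_1=m_1\min_{a\ge2}(\gamma_a-\gamma_1)$.

### C. Problem Formulation

A policy may know $P$ and $f$. It is *$\delta$-PAC* if, for every $\boldsymbol\theta\in\mathbb R^K$ with a unique best arm, it stops almost surely and errs with probability at most $\delta$. A *strategy* consists of one such policy for each $\delta\in(0,1/2)$. With $\tau_\delta$ the number of updates used, define

$$
\underline C=\liminf_{\delta\to0}\frac{\mathbb E_{\boldsymbol\theta}[\tau_\delta]}{\log(1/\delta)},\qquad
\overline C=\limsup_{\delta\to0}\frac{\mathbb E_{\boldsymbol\theta}[\tau_\delta]}{\log(1/\delta)}.
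$$

We impose no cap on the time between selections of an arm.

## IV. Age-Optimal BAI Algorithm

### A. Markov Regeneration Sampling

The $j$th *visit* to an arm samples it until state $0$ appears and then records $j$ complete cycles from $0$ back to $0$. By the strong Markov property, the recorded cycles of arm $a$ are the initial terms of an i.i.d. sequence. Their concatenation is a trajectory of $P_{\theta_a}$.

Let $n_a$ be the number of recorded transitions, $\hat\nu_a$ their empirical law, and $\hat P_a$ the empirical transition matrix. The trajectory is closed, so the two marginals of $\hat\nu_a$ agree and are stationary for $\hat P_a$. We compute $\hat m_a$, $\hat\gamma_a$ and $\mathsf D(\hat P_a\|\cdot)$ from $\hat\nu_a$. Define the decreasing function

$$
d(n)=\frac{\log(K/\delta)+S^2\log(n+1)}{n}.
$$

The following mixture bound is standard; compare [14].

**Lemma 1.** *With probability at least $1-\delta$, we have $\mathsf D(\hat P_a\|P_{\theta_a})\le d(n_a)$ for every arm after each of its visits.*

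*Proof.* Average the likelihood ratio of $M$ to $P_{\theta_a}$ over matrices $M$ with independent uniform rows. The result $Z_n$ is a nonnegative supermartingale with $Z_0=1$. A row with counts $(N_t)$ and total $N$ has average likelihood

$$
\binom{N+S-1}{S-1}^{-1}\frac{\prod_tN_t!}{N!}\ge(n+1)^{-S}\prod_t(N_t/N)^{N_t}.
$$

Hence $Z_n\ge(n+1)^{-S^2}\exp(n\mathsf D(\hat P_a\|P_{\theta_a}))$. Apply Ville's inequality and a union bound over arms. ∎

### B. LUCB with an Empirical Radius

To turn Lemma 1 into an interval for the age, we need an inequality whose constants depend only on the first argument of $\mathsf D$.

**Proposition 1.** *Let $M$ and $M'$ be ergodic with pair laws $\nu$ and $\nu'$, and let $D=\mathsf D(M\|M')$. With $\beta,\Psi,L$ computed from $M$,*

$$
\|\nu-\nu'\|_{\rm TV}\le\omega_M(D):=10\sqrt{D/\beta}+3200\,L^2e^{D\Psi}D/\beta.
$$

*Proof.* See Appendix A. ∎

We have $\hat m_a(\hat\gamma_a-\gamma_a)=(\hat\nu_a-\nu_a)(Q-\gamma_aY)$, and $Q-\gamma_aY$ takes values in an interval of length $3\bar f^2$. On the event of Lemma 1, therefore,

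$$
|\hat\gamma_a-\gamma_a|\le\mathrm{rad}_a:=3\bar f^2\,\omega_{\hat P_a}(d(n_a))/\hat m_a.\tag{4}
$$

We set $\mathrm{rad}_a=\infty$ until $\hat P_a$ is ergodic on all of $\mathcal S$.

**Algorithm 1.** In round $b=1,2,\dots$, visit every arm if $b$ is a perfect square. Otherwise:

1. Let $h$ minimize $\hat\gamma_a$, and let $l$ minimize $\hat\gamma_a-\mathrm{rad}_a$ over $a\ne h$.
2. If $\hat\gamma_h+\mathrm{rad}_h<\hat\gamma_l-\mathrm{rad}_l$, stop and return $h$.
3. Otherwise, visit whichever of $h$ and $l$ has the larger radius.

### C. A Mean-Delay Benchmark

For positive $P$, the function $\log\rho$ is strictly convex and its derivative is the mean delay [4]. The smallest mean delay therefore belongs to the smallest $\theta_a$. Since the marginals of $\hat\nu_a$ agree, (2) gives

$$
\mathsf D(\hat P_a\|P_\vartheta)=\mathsf D(\hat P_a\|P)-\vartheta\hat m_a+\log\rho(\vartheta),
$$

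which is convex in $\vartheta$. Let $I_a$ be the set of $\vartheta$ at which this expression is at most $d(n_a)$.

**Algorithm 2.** Visit every arm in square rounds. In other rounds, return $h$ if there is a $\vartheta$ with $I_h\subset(-\infty,\vartheta)$ and $I_a\subset(\vartheta,\infty)$ for all $a\ne h$. If there is no such $h$, visit an arm with the smallest $n_a$.

## V. Upper Bound on the Sample Complexity

One counting lemma serves both algorithms.

**Lemma 2.** *Suppose there are $\eta,d_1,\dots,d_K>0$, independent of $\delta$, with the following property. Whenever $\max_{a'}\|\hat\nu_{a'}-\nu_{a'}\|_{\rm TV}\le\eta$, a non-square round visits arm $a$ only if $d(n_a)>d_a$. Then $\mathbb E[\tau_\delta]<\infty$ and $\overline C\le\sum_a1/d_a$.*

**Theorem 1 (Sample Complexity).** *Algorithm 1 is $\delta$-PAC. For a universal constant $c_0$,*

$$
\overline C\le\sum_{a=1}^Kc_0\Big(\frac{\bar f^4}{\beta_a\Lambda_a^2}+\frac{\Psi_a}{\log(e+\beta_a\Psi_a)}\Big).\tag{5}
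$$

*For every $\varepsilon>0$ there is a $y_\varepsilon$ such that the whole summand of any arm with $\Lambda_a\ge\varepsilon\bar f^2$ and $\beta_a\Psi_a\ge y_\varepsilon$ can be replaced by $(1+\varepsilon)\Psi_a/L_a$.*

Both statements are proved in Appendix B.

In (1) the hitting time multiplies $\Lambda_a^{-2}$, whereas in (5) the two costs are added. Unlike (1), our sum includes the best arm. The proof does not use (2), so Theorem 1 holds for arbitrary ergodic arms on $\mathcal S$.

**Lemma 3.** *For positive $P$, Algorithm 2 is $\delta$-PAC for the smallest mean delay. If $\theta_1<\vartheta<\theta_a$ for all $a\ge2$ and $d^*=\min_a\mathsf D(P_{\theta_a}\|P_\vartheta)$, then it has $\overline C\le2K/d^*$.*

*Proof.* On the event of Lemma 1, each $I_a$ contains $\theta_a$, so the answer is correct. We have $d^*>0$. When all $\hat\nu_a$ are accurate enough,

$$
\mathsf D(\hat P_a\|P_{\theta_a})<d^*/2<\mathsf D(\hat P_a\|P_\vartheta).
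$$

If also $d(n_a)\le d^*/2$ for all $a$, convexity puts each $I_a$ on the same side of $\vartheta$ as $\theta_a$, and the algorithm stops. Apply Lemma 2 with $d_a=d^*/2$. ∎

## VI. Lower Bound

### A. Information-Theoretic Lower Bound

We begin with a form of the usual change-of-measure argument [15], [5], [14]. Let $N_a$ be the number of samples of arm $a$.

**Lemma 4.** *Let $\boldsymbol\theta$ and $\boldsymbol\theta'$ have different unique best arms. Suppose that, for each $a$, there are a function $\Phi_a$ and constants $A_a,B_a\ge0$ such that the pair $M=P_{\theta_a}$, $M'=P_{\theta'_a}$ satisfies*

$$
k_i+M^i\Phi_a-\Phi_a\le A_a+iB_a\qquad\text{for all }i\ge1.\tag{6}
$$

*Then every $\delta$-PAC policy with $\mathbb E_{\boldsymbol\theta}[\tau_\delta]<\infty$ satisfies*

$$
\sum_a\big(A_a\mathbb E_{\boldsymbol\theta}[N_a]+B_a\mathbb E_{\boldsymbol\theta}[\tau_\delta]\big)\ge\mathrm{kl}(1-\delta,\delta)-c,
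$$

*where $c$ depends on neither $\delta$ nor the policy. One can always take $A_a=0$ and $B_a=\mathsf D(P_{\theta_a}\|P_{\theta'_a})$.*

*Proof.* Expand the divergence between the two laws of the history up to $\min(\tau_\delta,n)$ by the chain rule. The first observation of each arm contributes at most a constant. An observation of an arm last seen $i$ updates earlier in state $s$ contributes $k_i(s)$.

Now apply (6). The $\Phi_a$ terms telescope in expectation to at most $2\|\Phi_a\|_\infty$, and the lags $i$ of one arm sum to at most $\tau_\delta$. Apply data processing to the event that the policy has returned the best arm of $\boldsymbol\theta$ by time $n$, and let $n\to\infty$.

For the last claim, solve the Poisson equation $\Phi_a-M\Phi_a=k_1-\mathsf D(M\|M')$ and use (3). ∎

**Theorem 2 (Lower Bound).** *There is a universal $z_0$ such that the following holds for all $K\ge2$, $q\in(0,1/4]$ and $z\ge z_0$. There are a positive $3\times3$ base matrix, delays in $[1,4]$, and an instance with these properties.*

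1. *Arm 1 uniquely minimizes both the age and the mean delay. Every arm has $\Lambda_a\ge1/30$ and $q/2\le\beta_a\le3q$. Moreover $\Psi_1\le14/q$, and the other arms share a hitting time $\Psi\in[z/q,2z/q]$.*
2. *Every strategy for the age objective has*
$$\underline C\ge\frac{(1-2q)\Psi}{\log(K^2z)}.$$
3. *If $q=1/4$, every such strategy also has*
$$\underline C\ge\frac{(K-1)\Psi}{300\log(K\Psi)}.$$
4. *For the mean-delay objective, Algorithm 2 has $\overline C\le100K/q$.*

*Proof.* See Appendix C. ∎

In the construction, state $0$ has a steady delay of $2$. The other two states alternate between delays $1$ and slightly more than $3$. This oscillating regime has a higher mean delay but a lower age. A suboptimal node enters it about once every $\Psi$ steps and leaves after about $2/q$ steps.

A larger load parameter makes the regime almost absorbing without making entries more frequent, and the node then becomes the freshest. To exclude that parameter, the scheduler has to observe exits from the regime. The mean-delay objective can ignore this alternative, because a larger load only increases the mean.

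**Corollary 1.** *Take $K=2$, fix $q$, and let $z\to\infty$ in Theorem 2. Algorithm 1 has $\overline C\le(1+o(1))\Psi_2/L_2$, and every strategy has $\underline C\ge(1-2q-o(1))\Psi_2/L_2$.*

*Proof.* We have $L_2=\log z+O(1)$, and arm 1 contributes $O(1/q)$ to (5). Apply the second part of Theorem 1 to arm 2, and use property 2. ∎

Since $q$ can be arbitrarily small, the leading constant $1$ in Theorem 1 cannot be lowered, even with full knowledge of $P$.

**Remark 1.** Theorem 2 does not apply to a policy that is told the true spectral gap, as in [1], because the alternative mixes slowly. It measures the cost of doing without that input. The alternative arm has spectral gap above $1/(2K\Psi)$ and stationary probabilities above $1/4$. The lower bounds therefore persist if the policy is promised $\beta_a\ge1/(2K\Psi)$ for all arms and is given any valid $\bar\mu$.

### B. Case Study

We now determine the worst case for two nodes. Consider all positive base matrices and all instances with $K=2$ in which both arms satisfy $\beta_a\ge\beta$, $\Lambda_a\ge\Lambda$ and $\Psi_a\le\Psi$. For each instance, take the infimum of $\overline C$ over strategies. We denote the supremum of this value by

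- $C_2$ for two states with delays $1$ and $2$;
- $C_3$ for at most three states with delays in $[1,4]$;
- $C_\infty$ for any finite number of states with delays in $[1,4]$.

**Theorem 3.** *For $0<\beta\le1/8$, $0<\Lambda\le1/30$ and $\Psi\ge3/\beta$, with universal implied constants,*

$$
C_2=\Theta\Big(\frac1{\beta\Lambda^2}+\sqrt{\frac\Psi\beta}\Big),\qquad
C_3,\ C_\infty=\Theta\Big(\frac1{\beta\Lambda^2}+\frac{\Psi}{\log(\beta\Psi)}\Big).
$$

*Proof.* See Appendix D. ∎

Thus even two-state instances can be arbitrarily hard while the optimality gap and the spectral gap stay bounded below. A third state raises the square-root dependence to a nearly linear one. Further states do not change the worst-case order.

## VII. Conclusion

Without a mixing bound, age-optimal identification has a nearly linear worst-case dependence on the hitting time, even in a known one-parameter family. This occurs on instances where the mean-delay problem is easy. An empirical LUCB algorithm attains the optimal worst-case order for two nodes. We do not claim that the first term of (5) is optimal when both $K$ and $1/\beta$ are large. Our upper bounds are asymptotic in $\delta$ and do not cover hidden states.

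## Appendix A: Proof of Proposition 1

Put $x=D/\beta$. We may assume $16Lx\le1$, since otherwise the bound exceeds $1$. Let $n=\lceil3/\beta\rceil\le4/\beta$. The maximizer $j$ in the definition of $\beta$ satisfies $j\le1/\beta$, so

$$
\|M^n\|\le(1-j\beta)^{\lfloor n/j\rfloor/2}\le e^{-\beta(n-j)/2}\le e^{-1}.
$$

*Step 1: Occupation bounds.* Let $\psi(s)$ be the expected hitting time of $t$ from $s$, with $\psi(t)=0$. Kac's formula gives $M\psi-\psi=\mathbf 1_t/\mu(t)-1$. Summing along the chain,

$$
\sum_{i=0}^{N-1}M^i(s,t)\le(N+\Psi)\mu(t).\tag{7}
$$

Let $\mu'$ be the stationary law of $M'$, and split $\mu'=\alpha+\xi$ with $\alpha=\min(\mu',2\mu)$. Let $W$ be a convex combination of $M^0,\dots,M^N$, and let $W'$ be the same combination for $M'$. By (3) and convexity,

$$
\mathrm{KL}(W(s,\cdot)\|W'(s,\cdot))\le\sum_{l<N}M^lk_1(s).
$$

The right side is at most $(N+\Psi)D$ by (7), and its $\mu$-average is $ND$. Since $H^2$ is jointly convex and homogeneous, we obtain

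$$
\max_s\mathrm{KL}(W(s,\cdot)\|W'(s,\cdot))\le(N+\Psi)D,\qquad H^2(\alpha W,\alpha W')\le2ND.\tag{8}
$$

Let $\bar M=n^{-1}\sum_{i<n}M^i$. By (7), $\bar M(s,t)/\mu(t)\le1+\Psi/n$. As a function of either variable, this ratio has $\mu$-mean $1$. Its variance is therefore at most $\Psi/n\le e^L/3$.

*Step 2: The mass of $\xi$.* Take $W=\bar MM^{\lceil L\rceil n}\bar M$, for which $N\le16L/\beta$. (For reversible chains, uniform mixing on this time scale is due to Hermon [16].) By Cauchy–Schwarz,

$$
\frac{W(s,t)}{\mu(t)}-1=\Big\langle\frac{\bar M(s,\cdot)}{\mu(\cdot)}-1,\ M^{\lceil L\rceil n}\Big(\frac{\bar M(\cdot,t)}{\mu(t)}-1\Big)\Big\rangle_\mu\le\frac13.
$$

Let $E=\{\mu'>2\mu\}$, so that $\xi$ has mass $|\xi|=\mu'(E)-2\mu(E)$. By (8),

$$
\alpha W'(E)\le\big(\sqrt{\alpha W(E)}+\sqrt{32Lx}\big)^2\le\tfrac32\alpha W(E)+96Lx.
$$

The Bretagnolle–Huber inequality [17, Thm. 14.2] states that $\pi(E)+\pi'(E^c)\ge\frac12e^{-\mathrm{KL}(\pi\|\pi')}$ for probability laws $\pi,\pi'$. Applied to each row, with (8), it gives

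$$
\xi W'(E)\le\xi W(E)+|\xi|\big(1-\tfrac12e^{-D\Psi-1}\big).
$$

Add these two bounds, and use $\mu'W'=\mu'$ and $\frac32\mu'W\le2\mu$. This yields

$$
|\xi|\le96Lx+|\xi|\big(1-\tfrac12e^{-D\Psi-1}\big),\qquad\text{so}\qquad|\xi|\le522\,Le^{D\Psi}x.
$$

*Step 3: Total variation.* Now take $W=\bar MM^n$, so that $H^2(\alpha W,\alpha W')\le16x$. For a set $F$, let $g=\mathbf 1_F-\mu(F)$ and $h=\sum_{i\ge0}W^ig$. We have $\|W^ig\|_2\le e^{-i}/2$ and $\|W^ig\|_\infty\le1$. For $i\ge1$, the variance bound of Step 1 also gives $\|W^ig\|_\infty\le e^{L/2-i}/2$. Hence $\|h\|_2\le0.8$ and $\|h\|_\infty\le3L$.

Since $h-Wh=g$,

$$
\mu'(F)-\mu(F)=\alpha(W'-W)h+\xi(W'-W)h.
$$

The last term is at most $6L|\xi|$. For the first, apply

$$
|u'-u|\le2\sqrt u\,|\sqrt{u'}-\sqrt u|+(\sqrt{u'}-\sqrt u)^2
$$

entrywise, with $u=\alpha W\le2\mu$ and $u'=\alpha W'$. Cauchy–Schwarz bounds that term by $2\sqrt2\cdot0.8\cdot4\sqrt x+48Lx$. Thus

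$$
\|\mu-\mu'\|_{\rm TV}\le9.1\sqrt x+3180\,L^2e^{D\Psi}x.
$$

Finally, Pinsker's and Jensen's inequalities give $\|\nu-\nu'\|_{\rm TV}\le\|\mu-\mu'\|_{\rm TV}+\sqrt{D/2}$, and $D\le x$. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Implied constants in this proof may depend on the instance, on $\eta$ and on the $d_a$. Let $J\ge1$ be the least integer such that, for every arm and every $j\ge J$, the first $j(j+1)/2$ cycles give $\|\hat\nu_a-\nu_a\|_{\rm TV}\le\eta$. Cycle lengths have exponential tails. By the Chernoff bound, every moment of $J$ is therefore finite and bounded independently of $\delta$. After round $J^2$, every arm has had at least $J$ visits.

Let $\ell=\log(1/\delta)$. The condition $d(n_a)>d_a$ forces $n_a\le(1+o(1))\ell/d_a$. After round $J^2$, the number of recorded cycles is at most $(\mu_a(0)+\eta)n_a$. A later non-square round therefore visits $a$ only if it has had at most $j_a$ visits, for a deterministic $j_a$ with

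$$
j_a^2/2=(1+o(1))(\mu_a(0)+\eta)\ell/d_a.
$$

In the first $b$ rounds, arm $a$ thus has at most $J^2+j_a+1+\sqrt b$ visits. Every round before stopping contains a visit, so $\sqrt b=O(J+\ell^{1/4})$. The total number $V_a$ of visits satisfies $V_a\le j_a+O(J^2+\ell^{1/4})$, and hence $\mathbb E[V_a^2]\le j_a^2+O(\ell^{3/4})$.

Given the past, the $j$th visit takes at most $1+\Psi_a+j/\mu_a(0)$ samples in expectation. Therefore

$$
\mathbb E[N_a]\le(1+\Psi_a)\mathbb E[V_a]+\frac{\mathbb E[V_a(V_a+1)]}{2\mu_a(0)}\le\Big(1+\frac\eta{\mu_a(0)}+o(1)\Big)\frac\ell{d_a}.
$$

The hypothesis remains true when $\eta$ is decreased, which proves the claim. ∎

*Proof of Theorem 1.* The error guarantee follows from (4). Put $G_a=\Lambda_a/m_a$, and choose any $d_a>0$ with

$$
\omega_{P_{\theta_a}}(d_a)\le\Lambda_a/(9\bar f^2).\tag{9}
$$

By continuity, once all $\hat\nu_a$ are accurate enough, each $\hat P_a$ is ergodic and $|\hat\gamma_a-\gamma_a|\le G_1/8$. Moreover, $d(n_a)\le d_a$ then implies $\mathrm{rad}_a<3G_a/8$.

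In this situation $h=1$. If the algorithm does not stop, then $\mathrm{rad}_1+\mathrm{rad}_l\ge3G_l/4$. Since $G_1\le G_l$, the visited arm $a$ has $\mathrm{rad}_a\ge3G_a/8$, and so $d(n_a)>d_a$. Lemma 2 gives termination and $\overline C\le\sum_a1/d_a$.

It remains to satisfy (9). Drop the subscript, and set $\epsilon=\Lambda/\bar f^2\le3/2$ and $y=\beta\Psi$. Take $d=c\min\{\beta\epsilon^2,L/\Psi\}$ with $c\le1/4$. Then $e^{d\Psi}\le e^{L/4}$. Considering $y\ge e/7$ and $y<e/7$ separately gives

$$
d/\beta\le\tfrac14\min\{9/4,\ L/y\}\le2Le^{-L}.
$$

Consequently

$$
\omega(d)\le\big(10+3200\sqrt2\,L^{5/2}e^{-L/4}\big)\sqrt c\,\epsilon.
$$

The bracket is bounded, so a small universal $c$ gives (9) and proves (5).

For the second assertion, take $d=L/((1+\varepsilon)\Psi)$. Then

$$
\omega(d)\le10\sqrt{L/y}+3200\,L^3(e+y)^{1/(1+\varepsilon)}/y,
$$

which is below $\varepsilon/9$ for large $y$. ∎

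## Appendix C: Proof of Theorem 2

*Step 1: A birth–death family.* For $p,q\in(0,1)$, consider on $\{0,1,2\}$ the matrix and delays

$$
T(p,q)=\begin{pmatrix}1-p&p&0\\q&0&1-q\\0&1&0\end{pmatrix},\qquad f=(2,\ 1,\ 3+\kappa),\quad0<\kappa\le1.
$$

This chain is reversible, with $\mu\propto(q,\ p,\ p(1-q))$. First-step analysis gives

$$
\Psi=\max\Big\{\frac{1+p}{p(1-q)},\ \frac2q\Big\}.\tag{10}
$$

The trace and determinant show that the second largest eigenvalue modulus satisfies $\lambda^2=p\lambda+(1-p)(1-q)$. Thus $\beta=q(1-p)+p(1-\lambda)$. Since $0\le1-\lambda\le\beta$,

$$
q(1-p)\le\beta\le q.\tag{11}
$$

When $\kappa=0$, the function $Q-3Y$ equals $0,-2,-\frac12,\frac12,-\frac32$ on the transitions $00,01,10,12,21$. With $u=p/q$, it follows that, uniformly in $p$ and $q$,

$$
\gamma=3-\frac{u+3p/2}{2+4u-3p}+O(\kappa).\tag{12}
$$

Define

$$
U(p,q)=\frac{pq}{(1-p)^2},\qquad V(p,q)=\frac{1-q}{(1-p)^2}.
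$$

These two numbers determine $(p,q)$, because $(1-p)^2(U/p+V)=1$ and the left side decreases in $p$ for fixed $U,V$. A tilt preserves the support, so it has the form $T(p_\theta,q_\theta)$. Both $U$ and $V$ are ratios of probabilities of closed paths of length two. Hence (2) gives

$$
U(p_\theta,q_\theta)=e^{-\theta}U(p,q),\qquad V(p_\theta,q_\theta)=e^{\kappa\theta}V(p,q).\tag{13}
$$

*Step 2: The alternative.* Take $q$ as in the theorem, $p=q/z$ and $r=p/K$. Use $T(p,q)$ as the base matrix for now. Define $\theta'$ and $\kappa$ by

$$
e^{\theta'}=\frac{U(p,q)}{U(r,r)}\ge K^2z,\qquad
e^{\kappa\theta'}=\frac{V(r,r)}{V(p,q)}=\frac{(1-p)^2}{(1-r)(1-q)}\in\Big(1,\frac1{1-q}\Big].
$$

Then $0<\kappa\le1/\log z$, and (13) gives $P_{\theta'}=T(r,r)$.

*Step 3: The instance.* For $\theta\in[-\theta',0]$, (13) gives $V(p_\theta,q_\theta)\ge(1-q)^2$, and hence $q_\theta\le2q+2p_\theta$. If $p_\theta\le q/5$, this implies $U(p_\theta,q_\theta)<q^2$. At $\theta=-\theta'$, however, $U\ge pqK^2z\ge4q^2$.

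By continuity, some $\theta_1\in(-\theta',0)$ has $p_{\theta_1}=q/5$. There $V$ is smaller and $p_\theta$ is larger than at $\theta=0$, so $q_{\theta_1}\ge q$. Altogether, $q\le q_{\theta_1}\le2.4q$.

The instance is $(\theta_1,0,\dots,0)$. The fraction in (12) satisfies the following bounds:

- At $\theta=0$, where $u=1/z$, it is at most $1/z$.
- At $\theta_1$, where $u\in[1/12,1/5]$, it lies in $[1/28,\ 0.1375]$.
- At $\theta'$, where $u=1$, it exceeds $1/6$.

For a large universal $z_0$, therefore,

$$
\gamma(\theta')<\gamma(\theta_1)<\gamma(0)-1/30.
$$

Since $m_a\ge1$, this and (10)–(11) give the numerical bounds of property 1, all with strict inequality. Replacing any one $\theta_a=0$ by $\theta'$ makes $a$ the unique best arm.

*Step 4: Divergence rates.* Write $M=T(p,q)$ and $M'=T(r,r)$. We have $\mu(1)\le p/q$, and $\mathrm{kl}(x,r)\le x\log(x/r)$ for $x\ge r$. Hence

$$
\mathsf D(M\|M')\le p\log K+p\log(Kz)=p\log(K^2z).
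$$

By (10), $1/p>(1-2q)\Psi$. Lemma 4 gives property 2.

For property 4, choose $\vartheta\in(\theta_1,0)$ with $p_\vartheta=q/20$. Every arm has $\mu_a(0)>1/2$, so for large $z_0$,

$$
\mathsf D(P_{\theta_a}\|P_\vartheta)\ge\tfrac12\big(\sqrt{p_{\theta_a}}-\sqrt{q/20}\big)^2>q/50.\tag{14}
$$

*Step 5: Summing over arms.* Let $q=1/4$ and $\chi=\mathbf 1_{\{1,2\}}$. Suppose $M^i(s,t)>0$, and take an admissible path of length $i$ from $s$ to $t$. If it visits $0$, replace the part between its first and last visits by loops at $0$. The resulting path crosses between $0$ and $1$ at most $\chi(s)+\chi(t)$ times. Thus $M'^i(s,t)\ge(1-r)^ir^{\chi(s)+\chi(t)}$, and

$$
k_i\le2ri+\log(1/r)\,(\chi+M^i\chi).
$$

Let $\tau_0$ be the hitting time of $0$, and let $\phi(s)=\mathbb E_s[\tau_0]$, so that $\phi=(0,7,8)$. For every $j$, stationarity gives

$$
M^j\phi(0)\le\sum_t\mu(t)\phi(t)/\mu(0)\le64p.
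$$

Splitting on whether $\tau_0>i$, we get for $i\ge1$

$$
M^i\phi(s)\le\mathbb E_s[(\tau_0-i)_+]+64p\le\phi(s)-\chi(s)+64p.
$$

So (6) holds with $\Phi=\log(1/r)(2\phi-\chi)$, $A=128p\log(1/r)$ and $B=2r$. We enlarge $128$ to $129$ to leave slack.

Apply Lemma 4 to each of the $K-1$ alternatives, with zero constants for the unchanged arms, and add the results. Since $\sum_aN_a=\tau_\delta$ and $(K-1)B\le2p$,

$$
\underline C\ge\frac{K-1}{131\,p\log(1/r)}.
$$

Property 3 follows from $1/p>\Psi/2$ and $1/r<K\Psi$.

*Step 6: A positive base matrix.* Replace the base matrix by $(1-\zeta)T(p,q)+\zeta\mathbf 1\mathbf 1^\top/3$, keeping $f,\theta_1,\vartheta,\theta'$ fixed. As $\zeta\downarrow0$, the Perron data converge. So do the tilted matrices and their ages, spectral gaps and hitting times. By (2), entrywise ratios between these tilted matrices stay bounded above and below. Hence the divergence rates converge, as does each $k_i$.

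The convergence of $k_i$ is uniform in $i$. Indeed, both limiting matrices have positive fourth powers. For small $\zeta$, all entries of their $i$th powers with $i\ge4$ are therefore uniformly bounded below. By Doeblin's bound, these powers approach the stationary laws geometrically, uniformly in $\zeta$.

For small $\zeta>0$, the strict inequalities above and (6) with the enlarged $A$ all persist. This proves properties 2 and 3 and the numerical part of property 1. Arm 1 has the smallest mean delay because $\theta_1<0$. Finally, (14) and Lemma 3 give property 4. ∎

## Appendix D: Proof of Theorem 3

*The two-state family.* Let $f=(1,2)$, $p=M(0,1)$ and $q=M(1,0)$. A tilt preserves $pq/((1-p)(1-q))$ and multiplies $(1-q)/(1-p)$ by $e^\theta$. After an increasing change of parameter, every positive family is therefore $\{M_t:t\in\mathbb R\}$ with

$$
\operatorname{logit}p_t=\operatorname{logit}b+t,\qquad\operatorname{logit}q_t=\operatorname{logit}b-t,
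$$

for some $b\in(0,1)$. Both probabilities lie in $[be^{-|t|},be^{|t|}]$. Put $\sigma=p+q$ and $u=p/\sigma$. The pseudo spectral gap is $\sigma(2-\sigma)$, the hitting time is $1/\min(p,q)$, and

$$
\gamma=\frac32+\frac{u(3-q)}{1+u},\qquad
\sigma_t=1-\frac{1-2b}{1+2b(1-b)(\cosh t-1)}.
$$

The age increases strictly in $t$. If $b\le1/2$ and $t\ge0$, then $p_t/q_t\ge e^t$. For such $b$ and $0\le t\le1$, this gives

$$
\gamma(t)-\gamma(0)\ge2\Big(\frac1{2+e^{-t}}-\frac13\Big)\ge\frac t9.\tag{15}
$$

*Lower bound on $C_2$.* Take $b=\beta$, $t=9\Lambda$ and the instance $(0,t)$. It belongs to the class by the formulas above. For the alternative $(0,-t)$, the logits of each row differ by $2t$. Taylor's formula for the Bernoulli log-partition function gives $\mathsf D(M_t\|M_{-t})\le2ebt^2$. Lemma 4 yields $C_2=\Omega(1/(\beta\Lambda^2))$.

This bound dominates $\sqrt{\Psi/\beta}$, up to a constant, when $\beta\Psi<e^2$. Otherwise put $p=1/\Psi$ and $q=\beta$, and give the arms the transition probabilities $(p,q)$ and $(q,p)$. These are $M_{-t}$ and $M_t$ in a family with

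$$
t\ge1,\qquad p\le b\le q,\qquad\tfrac78\sqrt{pq}\le b\le\tfrac87\sqrt{pq}.
$$

The instance belongs to the class by (15). By symmetry,

$$
\mathsf D(M_{\pm t}\|M_0)\le\mathrm{kl}(p,b)+\frac pq\,\mathrm{kl}(q,b)\le2b+\frac{pq}b\le4\sqrt{pq}.
$$

Apply Lemma 4 to the alternatives $(\epsilon,-\epsilon)$ and let $\epsilon\downarrow0$. This gives $C_2\ge\frac18\sqrt{\Psi/\beta}$.

*Upper bound on $C_2$.* Since the age increases in $t$, Algorithm 2 is $\delta$-PAC for the age objective. Let the arms have $t_1<t_2$, and put $w=u_2-u_1$. Write $F_a=u_aq_a=(1-u_a)p_a$. Then $F_1-F_2\le w$, so $\Lambda_1\le3w+F_1-F_2\le4w$.

Choose $t_*\in(t_1,t_2)$ with $u_*=(u_1+u_2)/2$. For either arm,

$$
\begin{aligned}
\mathsf D(M_{t_a}\|M_{t_*})&\ge\big(\sqrt{F_a}-\sqrt{(1-u_a)p_*}\big)^2+\big(\sqrt{F_a}-\sqrt{u_aq_*}\big)^2\\
&\ge\frac{\sigma_*}2\big(\sqrt{(1-u_a)u_*}-\sqrt{u_a(1-u_*)}\big)^2\ge\frac{\sigma_*w^2}8.
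\end{aligned}
$$

The last step uses that the two square roots sum to at most $1$. Lemma 3 gives $\overline C\le32/(\sigma_*w^2)$.

If $b\ge1/2$, then $\sigma_*\ge1$. If $b<1/2$, then $\sigma_t$ increases in $|t|$ and $\sigma_t\le e^{|t|}\sigma_0$. There are then two cases.

- If $t_1\ge-1$ or $t_2\le1$, then $\sigma_*\ge\min_a\sigma_{t_a}/e\ge\beta/(2e)$.
- Otherwise $w\ge(e-1)/(e+1)$ and $\sigma_*\ge2b\ge\sqrt{p_1q_1}\ge\frac12\sqrt{\beta/\Psi}$.

In every case, $\overline C=O(1/(\beta\Lambda^2)+\sqrt{\Psi/\beta})$.

*Three or more states.* We have $C_2\le C_3\le C_\infty$. Theorem 1 bounds $C_\infty$, since $\Psi/\log(e+\beta\Psi)$ increases in $\Psi$ and decreases in $\beta$. If $\beta\Psi\ge\max(z_0,7)$, Theorem 2 with $q=2\beta$ and $z=\beta\Psi$ gives an instance in the class, and

$$
C_3\ge\frac{\Psi}{4\log(4\beta\Psi)}.
$$

Otherwise the hitting-time term is $O(1/\beta)$ and is covered by the lower bound on $C_2$. ∎
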